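# One Message-Passing Layer Spectrally Reconstructs Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper that introduced GRNN and nearly orthogonal random features (NORF) asks whether a graph can be recovered from GNN embeddings whose dimension does not depend on the degrees. Exact recovery of this kind is impossible. We prove that spectral recovery is possible for every unweighted graph. One sum aggregation of i.i.d. random features of dimension $O(\varepsilon^{-2}\log^8 n)$ determines the Laplacian up to a factor $1\pm\varepsilon$, and hence all cuts and effective resistances. Decoding takes polynomial time, and the dimension is optimal up to logarithms. Equivalently, a spectral approximation can be computed from one non-adaptive batch of matrix–vector products. For weighted graphs, the same kind of layer determines all cuts.

## A Proofs

### A.1 Notations

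Table 1: Notation.

| symbol | description | symbol | description |
|---|---|---|---|
| $G(V,E)$ | undirected input graph on $V=[n]$ | $A,\ L$ | adjacency matrix, Laplacian |
| $\mathbf x_i,\ X$ | features of node $i$, matrix with these rows | $\mathbf h_i$ | embedding of node $i$ |
| $d$ | feature dimension | $\varepsilon$ | accuracy, $n^{-1/2}\le\varepsilon\le 1/2$ |
| $\mathbf 1_S$ | indicator vector of $S$ | $\preceq$ | semidefinite order |

We take $n$ large, write $C$ for constants, and let $\tilde O$ hide powers of $\log n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, where $c$ can be made any constant by enlarging the other constants. Union bounds over polynomially many events are taken without comment. Running times are counted in real arithmetic, with square roots and spectral decompositions taken as exact.

### A.2 Summary of Theoretical Results

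Table 2: What can be recovered from sums over neighbors. An adaptive method chooses new features after a global computation on earlier sums.

| | recovered | message depends on | rounds | numbers per node |
|---|---|---|---|---|
| GCN with NORF (GRNN paper) | edges, if degrees are at most $D$ | sender | one | $O(D^2\log n)$ |
| Kapralov et al. (2014) | spectral approximation | both endpoints | one | $\tilde O(\varepsilon^{-2})$ |
| Auza & Lee (2021) | spanning forest | sender | adaptive | $O(\log^4 n)$ |
| Jambulapati et al. (2023) | spectral approximation | sender | adaptive | $\mathrm{poly}(\varepsilon^{-1}\log n)$ |
| **Theorem 1** | spectral approximation | sender | one | $\tilde O(\varepsilon^{-2})$ |
| **Theorem 2** | all cuts of a weighted graph | sender | one | $\tilde O(\varepsilon^{-3})$ |

Theorem 1 needs neither adaptivity nor edge-specific messages, and it assumes nothing about degrees or expansion. Its error is multiplicative. For example, it decides whether two dense communities are joined by a single edge, which a small additive error in the normalized adjacency matrix would hide. Proposition 6 shows that no encoder improves on its size by more than logarithmic factors.

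### A.3 Detailed discussions

We study the layer
$$\mathbf h_i=\Big(\mathbf x_i,\ \sum_j A_{ij}\mathbf x_j\Big),$$
so the decoder receives exactly $X$ and $AX$. Our features lie in $\{-1,0,1\}^d$. On unweighted graphs, the GIN update $\frac43\mathbf x_i+\sum_jA_{ij}\mathbf x_j$ therefore carries the same information, because three times this vector equals $\mathbf x_i$ modulo 3.

**Definition 1.** A graph with nonnegative weights and Laplacian $\hat L$ is an *$\varepsilon$-spectral reconstruction* of $G$ if
$$|x^\top(\hat L-L)x|\le\varepsilon\, x^\top Lx\quad\text{for all }x\in\mathbb R^n.$$
It is an *$\varepsilon$-cut reconstruction* if this holds for all $x\in\{0,1\}^n$.

**Definition 2.** Let $R=\lceil C\log n\rceil$. A *feature block with $B$ buckets* has three parts. All random choices in it are independent.

1. Node $i$ draws a level $\ell_i$ with $\Pr(\ell_i\ge a)=2^{-a}$ for integers $a\geq0$. For each $r\in[R]$ it draws a uniform bucket $g_r(i)\in[B]$ and a uniform sign $\xi_r(i)$. Put $S_a=\{i:\ell_i\ge a\}$. For $0\le a<R$, its coordinate $(a,r,\beta)$ is $\xi_r(i)\,\mathbf 1[i\in S_a,\ g_r(i)=\beta]$.
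2. The second part is an independent copy of the first, written with primes.
3. The third part is a uniform vector $\mathbf z_i\in\{\pm1\}^R$ together with the constant 1.

A block has dimension $O(B\log^2n)$, and our features concatenate independent blocks. If $B$ is a power of two, every coordinate is a difference of two conjunctions of random signs. A fixed ReLU network with one hidden layer can thus produce these features from NORF with random signs.

For any vector $\psi$ chosen after the aggregation, consider the flow $F_{ij}=A_{ij}(\psi_i-\psi_j)$. Since $A$ is symmetric, the decoder can compute
$$X^\top FX=X^\top \mathrm{diag}(\psi)(AX)-(AX)^\top \mathrm{diag}(\psi)X.\tag{1}$$

The proof has three steps.

- Propositions 1 and 2 sample edges of a flow from (1).
- The samples for different flows are strongly dependent, so they only give a matrix that is accurate on each fixed vector. Propositions 3 and 4 use symmetry to obtain accuracy on all vectors at once.
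- Proposition 5 supplies flows of small energy that capture every scale of the graph.

### A.4 Proof of Proposition 1

In A.4 and A.5, $X$ is one block, $F$ is a fixed $n\times n$ matrix, and $s\in\{1,2\}$. Define the masses
$$\mu_{ij}=|F_{ij}|^s,\qquad \rho_i=\sum_j\mu_{ij},\qquad \kappa_j=\sum_i\mu_{ij},$$
and assume $\sum_{ij}\mu_{ij}\le1$. If $s=1$, assume also that no row of $F$ has entries of both signs. Fix $K\ge\log n$, $0<\delta\le\frac12$ and $B\ge CK\delta^{-s}$. Put $t_a=2^{-a}/K$.

Let $f_i=R^{-1/2}\sum_jF_{ij}\mathbf z_j$ if $s=2$, and $f_i=\sum_jF_{ij}$ if $s=1$. Let $J_{a,r}(i)=\{k\in S_a:g_r(k)=g_r(i)\}$. For levels $a,b<R$, the following statistics can be read from $X$ and $X^\top FX$ whenever $i\in S_a$ and $j\in S_b'$:
$$\hat\rho_{i,a}=\operatorname*{median}_r\Big\|\sum_{k\in J_{a,r}(i)}\xi_r(k)f_k\Big\|^s,$$
$$v_r=\xi_r(i)\xi'_r(j)\sum_{k\in J_{a,r}(i)}\ \sum_{l\in J'_{b,r}(j)}\xi_r(k)\xi'_r(l)F_{kl}.$$
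Let $\tilde F_{ij}$ be the median of the $v_r$. Call $(i,j)$ *certified at $(a,b)$* if $\tilde F_{ij}\neq0$ and at least $0.9R$ of the $v_r$ lie within $\delta|\tilde F_{ij}|$ of it.

**Proposition 1.** *The following event $\mathcal G$ holds w.h.p. All levels are below $R$, and for all $a,b$, $i\in S_a$ and $j\in S'_b$:*

1. *$\hat\rho_{i,a}\le4\rho_i+t_a/2$ and $\rho_i\le4\hat\rho_{i,a}+t_a$.*
2. *If $(i,j)$ is certified at $(a,b)$, then $|F_{ij}-\tilde F_{ij}|\le\delta|\tilde F_{ij}|$. In particular, $F_{ij}\ne0$.*
3. *If $\mu_{ij}>0$, $t_a\le8\rho_i$, $2^{-a}\kappa_j\le K\mu_{ij}$ and $2^{-b}\rho_i\le20K\mu_{ij}$, then $(i,j)$ is certified at $(a,b)$.*

*Proof.* The claim about levels is a union bound. For the rest we use a collision estimate. Let $\nu\ge0$ be a fixed vector and let $\theta>0$ satisfy $2^{-a}\sum_k\nu_k\le40K\theta$. By the Chernoff bound, w.h.p.
$$\sum_{k\in S_a}\min(1,\nu_k/\theta)\le C_1K.\tag{2}$$
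Put $\zeta=10^{-4}\delta^s$. Given levels satisfying (2), Markov's inequality for the truncated masses gives
$$\Pr\Big(\sum_{k\in J_{a,r}(i)\setminus\{i\}}\nu_k>\zeta\theta\Big)\le\frac{C_1K}{\zeta B}\le0.01.\tag{3}$$
We also use that $\mathbb E\|\sum_k\pm w_k\|^s\le\sum_k\|w_k\|^s$ when the signs are pairwise uncorrelated.

*Item 1.* W.h.p. $\rho_k/2\le\|f_k\|^s\le2\rho_k$ for all $k$. For $s=2$ this is the Johnson–Lindenstrauss lemma with random signs (Achlioptas, 2003), and for $s=1$ we have $|f_k|=\rho_k$.

Apply (3) with $\nu=\rho$ and $\theta=t_a$, and then apply Markov's inequality to the signs. With probability at least $0.98$, the terms $k\ne i$ sum to a vector $e$ with $\|e\|^s\le200\zeta t_a\le t_a/50$. Since $\|u+w\|^s\le2\|u\|^s+2\|w\|^s$, such a repetition satisfies both inequalities. The repetitions are independent given the levels and the $\mathbf z_j$, so w.h.p. the median satisfies them too.

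*Item 2.* Fix everything except $\xi_r(i)$ and $\xi'_r(j)$. The four values of $v_r-F_{ij}$ sum to zero. Thus each of the events $v_r\ge F_{ij}$ and $v_r\le F_{ij}$ has probability at least $1/4$, and w.h.p. each occurs at least $0.2R$ times. Every interval containing $0.9R$ of the $v_r$ then contains $F_{ij}$.

*Item 3.* Let $J=J_{a,r}(i)\setminus\{i\}$. Apply (3) with $(\nu,\theta)=(\rho,t_a)$ and with $(\nu,\theta)=(\mu_{\cdot j},\mu_{ij})$. Except with probability $0.02$,
$$\sum_{k\in J}\rho_k\le\zeta t_a\le\rho_i,\qquad\sum_{k\in J}\mu_{kj}\le\zeta\mu_{ij}.$$
In that case $\nu_l=\sum_{k\in J\cup\{i\}}\mu_{kl}$ has total at most $2\rho_i$. This vector is independent of the primed variables, so the primed versions of (2) and (3) apply to it at level $b$ with $\theta=\mu_{ij}$.

This $\nu$ depends on $g_r$. However, the primed (2) fails with probability at most $n^{-c}$ overall. By Markov's inequality, w.h.p. over both sets of levels, its conditional failure probability is at most $0.01$.

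Hence, given such levels, with probability at least $0.96$ the entries other than $(i,j)$ that occur in $v_r$ have total mass at most $2\zeta\mu_{ij}$. Using the signs, with probability at least $0.95$,
$$|v_r-F_{ij}|^s\le200\zeta\mu_{ij}\le(\delta|F_{ij}|/4)^s.$$
W.h.p. this holds for $0.9R$ repetitions, and then also for their median. This implies certification. □

### A.5 Proof of Proposition 2

Suppose the decoder has guesses $m_{ij}>0$ for the masses. Let $\mathcal T=\{(i,j):\mu_{ij}/4\le m_{ij}\le4\mu_{ij}\}$.

**Proposition 2.** *From $X$ and $X^\top FX$ one can compute weights $\omega_{ij}\ge0$, positive only for certified pairs, such that for every fixed array $u$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_{\mathcal T}(\omega_{ij}-1)u_{ij}\Big)^2\Big]\le\frac CK\sum_{\mathcal T}\frac{u_{ij}^2}{\mu_{ij}}.$$

*Proof.* For each pair $(i,j)$ run the procedure below. The decoder ignores the clauses in brackets. They are added, for pairs in $\mathcal T$, only in the analysis.

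1. Let $\alpha_i$ be the first $a\geq0$ such that $i\notin S_a$ or $\hat\rho_{i,a}\ge t_a$ [or $t_a<\rho_i/5$]. Put $\hat\rho_i=\hat\rho_{i,\alpha_i}$, taken as $0$ if $i\notin S_{\alpha_i}$ [and clip it to the range from $\rho_i/5$ to $8\rho_i$].
2. Let $b_{ij}$ be the least $b\ge0$ with $2^{-b}\hat\rho_i\le Km_{ij}$.
3. Let $\tau_{ij}$ be the first $a\ge\alpha_i$ such that $(i,j)\notin S_a\times S'_{b_{ij}}$, or $(i,j)$ is certified at $(a,b_{ij})$, or $2^{-a}\le\hat\rho_i$ [or $2^{-a}\kappa_j\le K\mu_{ij}$].

Set $\omega_{ij}=2^{\tau_{ij}+b_{ij}}$ if the pair lies in $S_{\tau_{ij}}\times S'_{b_{ij}}$ and is certified there. Otherwise set $\omega_{ij}=0$.

On $\mathcal G$ the bracketed clauses do not change $\omega_{ij}$. Indeed, if $i\in S_a$ and $t_a<\rho_i/5$, item 1 of Proposition 1 already gives $\hat\rho_{i,a}\ge t_a$. If $i\in S_{\alpha_i}$, it also gives $t_{\alpha_i}\le\hat\rho_i$ and $\rho_i/5\le\hat\rho_i\le8\rho_i$. Then $2^{-b_{ij}}\rho_i\le20K\mu_{ij}$, so by item 3 the last bracketed clause implies certification. From now on we use the bracketed procedure, and all sums run over $\mathcal T$.

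Put $\pi_i(a)=2^a\mathbf 1[i\in S_a]$, define $\pi'_j(b)$ likewise, and let
$$\omega^*_{ij}=\pi_i(\tau_{ij})\pi'_j(b_{ij}),\qquad y_{ij}=|u_{ij}|/\sqrt{\mu_{ij}},\qquad \mathcal V=\sum y_{ij}^2.$$
We first prove
$$\mathbb E\Big(\sum(\omega^*_{ij}-1)u_{ij}\Big)^2\le C\mathcal V/K.\tag{4}$$

Let $\mathcal F_a$ be generated by $S_0,\dots,S_a$ and all randomness other than the unprimed levels. Then $\alpha_i$ and $\tau_{ij}$ are bounded stopping times. Moreover $b_{ij}$ is known at time $\alpha_i$, and neither $\alpha_i$ nor $b_{ij}$ depends on the primed levels.

Given $\mathcal F_a$, the increments $\pi_i(a+1)-\pi_i(a)=\pm\pi_i(a)$ have independent fair signs. Therefore, for $\mathcal F_a$-measurable coefficients $c_{i,a}$,
$$\mathbb E\Big(\sum_{i,a}c_{i,a}\big(\pi_i(a+1)-\pi_i(a)\big)\Big)^2=\sum_{i,a}\mathbb E\big[c_{i,a}^2\,\pi_i(a)^2\big].\tag{5}$$
Note that $\mathbb E\pi_i(a)^2=2^a$. Expanding the square and using $\min(q,q')\le\sqrt{qq'}$ also gives, for $w_k,q_k\ge0$,
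$$\sum_{a\ge0}2^a\Big(\sum_kw_k\mathbf 1[2^a\le q_k]\Big)^2\le2\Big(\sum_kw_k\sqrt{q_k}\Big)^2.\tag{6}$$
We bound separately the contributions to (4) of the three terms in
$$\omega^*_{ij}-1=[\pi_i(\alpha_i)-1]+\pi_i(\alpha_i)[\pi'_j(b_{ij})-1]+[\pi_i(\tau_{ij})-\pi_i(\alpha_i)]\pi'_j(b_{ij}).$$

*First term.* If $a<\alpha_i$, then $2^a\le5/(K\rho_i)$. So for fixed $w_i$, (5) gives
$$\mathbb E\Big(\sum_iw_i(\pi_i(\alpha_i)-1)\Big)^2\le\frac{10}K\sum_i\frac{w_i^2}{\rho_i},\tag{7}$$
and the sum inside the square has mean zero. Take $w_i=\sum_ju_{ij}$, so that $w_i^2\le\rho_i\sum_jy_{ij}^2$. The bound is $10\mathcal V/K$.

*Second term.* If $b<b_{ij}$, then $2^b\le32\rho_i/(K\mu_{ij})$. Condition on everything except the primed levels, and apply the primed (5) and then (6). The second moment is at most
$$\frac{64}K\sum_j\mathbb E\Big(\sum_i\sqrt{\rho_i}\,y_{ij}\,\pi_i(\alpha_i)\Big)^2\le\frac{64}K\Big(1+\frac{10}K\Big)\mathcal V.$$
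The last step uses $\sum_i\rho_i\le1$ for the mean and (7) for the variance.

*Third term.* Use (5) with $c_{i,a}=\sum_ju_{ij}\pi'_j(b_{ij})\mathbf 1[\alpha_i\le a<\tau_{ij}]$. This coefficient vanishes unless $2^a\le5/\rho_i$, and
$$|c_{i,a}|\le\sum_j|u_{ij}|\,\pi'_j(b_{ij})\,\mathbf 1[2^a\le\kappa_j/(K\mu_{ij})].$$
Average over the primed levels only. The $\pi'_j(b_{ij})$ are independent in $j$, with mean 1 and variance $2^{b_{ij}}-1\le64\rho_i/(K\mu_{ij})$. The average of $c_{i,a}^2$ is thus at most the deterministic quantity
$$\Big(\sum_j|u_{ij}|\mathbf 1[2^a\le\kappa_j/(K\mu_{ij})]\Big)^2+\frac{64\rho_i}K\sum_jy_{ij}^2.$$
Multiply by $2^a$ and sum over $i$ and over $2^a\le5/\rho_i$. By (6) and $\sum_j\kappa_j\le1$, the result is at most $(2+640)\mathcal V/K$. This proves (4).

It remains to compare $\omega$ with $\omega^*$. On $\mathcal G$ we have $0\le\omega_{ij}\le\omega^*_{ij}$. They differ only if the pair stops uncertified at a level with $K\mu_{ij}/\kappa_j<2^{-a}\le8\rho_i$. Such pairs lie in the fixed set
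$$\mathcal H=\{(i,j)\in\mathcal T:\mu_{ij}<8\rho_i\kappa_j/K\},$$
whose total mass is at most $8/K$. Hence on $\mathcal G$,
$$\Big|\sum(\omega_{ij}-\omega^*_{ij})u_{ij}\Big|\le\sum_{\mathcal H}|u_{ij}|+\sum_{\mathcal H}(\omega^*_{ij}-1)|u_{ij}|.$$
The first sum is at most $\sqrt{8\mathcal V/K}$ by Cauchy–Schwarz, and (4) controls the second. □

### A.6 Proof of Proposition 3

The hypothesis below allows each estimate to have spectral error as large as $\sigma\sqrt n$.

**Proposition 3.** *Let $M$ be a symmetric $n\times n$ matrix and let $\sigma>0$ be known. Suppose we are given $C\log^2n$ independent random matrices $Y_l$ with*
$$\mathbb E\|(Y_l-M)x\|^2\le\sigma^2\|x\|^2\quad\text{for every fixed }x.$$
*Then one can compute in polynomial time a matrix $M'$ such that w.h.p. $\|M'-M\|\le C\sigma\sqrt{\log n}$.*

*Proof.* We first work in dimension $m\le n$ with $R$ of the estimates. Write $\Delta_l=Y_l-M$. We will find an index $k$ and an orthogonal projection $W$ of rank greater than $m/2$ such that
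$$\|W\Delta_k\|\le38\sigma.\tag{8}$$

Let $Q_l$ project onto the right singular vectors of $\Delta_l$ with singular value above $10\sigma$. Then $Q_l\preceq\Delta_l^\top\Delta_l/(100\sigma^2)$, so $\mathbb EQ_l\preceq I/100$. For independent projections with this property, the matrix Chernoff bound (Tropp, 2012) gives
$$\Pr\Big(\Big\|\sum_lQ_l\Big\|\ge R/4\Big)\le m(e/25)^{R/4}.$$

Since $\mathbb E\|\Delta_l\|_F^2\le\sigma^2m$, w.h.p. at least half of the indices satisfy $\|\Delta_l\|_F^2\le10\sigma^2m$. The decoder can therefore find an index $k$ and a set $J$ of at least $R/2$ indices with $\|Y_k-Y_l\|_F^2\le40\sigma^2m$ for all $l\in J$. It forms
$$\Sigma=\frac1{|J|}\sum_{l\in J}(Y_k-Y_l)(Y_k-Y_l)^\top$$
and lets $W$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $80\sigma^2$. As $\operatorname{tr}\Sigma\le40\sigma^2m$, the rank of $W$ exceeds $m/2$.

Put $\bar Q=|J|^{-1}\sum_{l\in J}Q_l$, so that w.h.p. $\bar Q\preceq I/2$. We have
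$$\Delta_k(I-\bar Q)=\frac1{|J|}\sum_{l\in J}(Y_k-Y_l)(I-Q_l)+\frac1{|J|}\sum_{l\in J}\Delta_l(I-Q_l).$$
For a unit vector $y$ in the range of $W$, Cauchy–Schwarz gives
$$\|y^\top\Delta_k(I-\bar Q)\|\le\sqrt{y^\top\Sigma y}+10\sigma\le19\sigma.$$
Since $\|(I-\bar Q)^{-1}\|\le2$, this proves (8).

Now start with $\Pi_0=I$. At stage $t$, apply this construction on the range of $\Pi_t$ to $R$ fresh estimates $\Pi_tY_l\Pi_t$. Conditionally on the past, they satisfy the hypothesis for $\Pi_tM\Pi_t$. We obtain a projection $W_t$ and a matrix $U_t=W_tU_t$ with $\|U_t-W_tM\Pi_t\|\le38\sigma$. Set $\Pi_{t+1}=\Pi_t-W_t$. After at most $1+\log_2n$ stages, $\Pi_t=0$.

Because $M$ is symmetric, telescoping gives
$$M=\sum_t\big(W_tM\Pi_t+\Pi_{t+1}(W_tM\Pi_t)^\top\big).$$
Let $M'=\sum_t(U_t+\Pi_{t+1}U_t^\top)$. The ranges of the $W_t$ are mutually orthogonal, so each of the two sums has error at most $38\sigma\sqrt{1+\log_2n}$. □

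### A.7 Proof of Proposition 4

**Proposition 4.** *Let $\Psi$ be a known matrix with $n$ linearly independent columns, and put $P=(\Psi^\top\Psi)^{-1}$. Suppose we are given $C\log^2n$ independent matrices $Y$ with*
$$\mathbb E\|(Y-\Psi L)x\|^2\le\sigma^2x^\top Px\quad\text{for every fixed }x.$$
*Then one can compute in polynomial time a weighted Laplacian $L'$ such that w.h.p., for all $x$,*
$$|x^\top(L'-L)x|\le C\sigma\sqrt{\log n}\;x^\top Px.$$

*Proof.* Put $M=P^{-1/2}LP^{-1/2}$. Then
$$P^{1/2}\Psi^\top YP^{-1/2}-M=P^{1/2}\Psi^\top(Y-\Psi L)P^{-1/2},$$
and $\|P^{1/2}\Psi^\top\|=1$. So Proposition 3 applies and produces $M'$. Minimize $\|P^{-1/2}L'P^{-1/2}-M'\|$ over the nonnegative edge weights of $L'$, to additive accuracy $\sigma$. This is a semidefinite program in which $L$ is feasible, so the triangle inequality gives the claim. □

It is enough for the expectation bound to hold with the indicator of a high-probability event determined by the block that produces $Y$. In the analysis, replace $Y$ by $\Psi L$ outside that event.

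### A.8 Proof of Proposition 5

**Proposition 5.** *Let $\tilde L$ be a weighted Laplacian, let $\lambda>0$, and put $\Phi_\lambda=\lambda(\tilde L+\lambda I)^{-1}$. Then $\Phi_\lambda$ is symmetric and doubly stochastic. If $\phi$ is one of its columns and $\psi_i=\sqrt{\phi_i}$, then*
$$\psi^\top\tilde L\psi\le\tfrac14\lambda\ln n.$$

*Proof.* We have $\Phi_\lambda=\int_0^\infty\lambda e^{-\lambda t}e^{-t\tilde L}\,dt$, an average of symmetric Markov transition matrices. Its column $\phi$ at node $v$ is positive on the component of $v$ and zero elsewhere, so we restrict to that component.

For $p,q>0$, Cauchy–Schwarz applied to $\int_q^p t^{-1/2}dt$ gives $4(\sqrt p-\sqrt q)^2\le(p-q)(\ln p-\ln q)$. Sum this over the weighted edges and use $\tilde L\phi=\lambda(\mathbf 1_{\{v\}}-\phi)$:
$$4\psi^\top\tilde L\psi\le(\ln\phi)^\top\tilde L\phi=\lambda\Big(\ln\phi_v-\sum_i\phi_i\ln\phi_i\Big)\le\lambda\ln n.\qquad\square$$

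### A.9 Proof of Theorem 1

**Theorem 1.** *For some $d=O(\varepsilon^{-2}\log^8n)$, there are a distribution on $\{-1,0,1\}^d$, depending only on $n$ and $\varepsilon$, and a polynomial-time decoder with the following property. For every unweighted graph $G$ on $n$ nodes, if the features are i.i.d. from this distribution, then w.h.p. the decoder maps $(X,AX)$ to an $\varepsilon$-spectral reconstruction of $G$ with $O(n/\varepsilon^2)$ edges.*

*Proof.* Put $\eta=\varepsilon/10$, $K=C\eta^{-2}\log^3n$, $s=2$ and $\delta=\frac12$, so that $B=O(K)$. The decoder runs through $\gamma=n,n/2,n/4,\dots$ and ends with the first value at most $\eta/n^4$. Each step uses $C\log^2n$ fresh blocks. There are $O(\log n)$ steps, so $d=O(K\log^5n)$ as claimed.

At the start of step $\gamma$, the decoder holds a weighted Laplacian $\tilde L$ with
$$|x^\top(\tilde L-L)x|\le\tfrac12x^\top(L+\gamma I)x\quad\text{for all }x.\tag{9}$$
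Initially $\tilde L=0$ works, because $L\preceq nI$. We will compute $L'$ with
$$|x^\top(L'-L)x|\le\eta\,x^\top(L+\gamma I)x\quad\text{for all }x,\tag{10}$$
which gives (9) for $\gamma/2$. We condition on the earlier blocks throughout.

*Test vectors.* By (9), $\|\tilde L\|\le2n$. Let $\Gamma=\{\gamma,2\gamma,\dots,2n\}$, and let $\Psi$ stack the matrices $\lambda^{-1/2}\Phi_\lambda$ for $\lambda\in\Gamma$. For $0\le t\le2n$,
$$\frac1{8(t+\gamma)}\le\sum_{\lambda\in\Gamma}\frac\lambda{(t+\lambda)^2}\le\frac8{t+\gamma}.$$
For the lower bound, keep only the least $\lambda\ge t$. For the upper bound, sum the two geometric series on either side of $t$. Applying this to the eigenvalues of $\tilde L$ and using (9), we see that $P=(\Psi^\top\Psi)^{-1}$ satisfies
$$\tfrac1{16}(L+\gamma I)\preceq P\preceq12(L+\gamma I).\tag{11}$$

*One row of $\Psi L$.* Fix a block. Let $\phi$ be a column of $\Phi_\lambda$, and put $\psi=\sqrt\phi$ and $F_{ij}=A_{ij}(\psi_i-\psi_j)$. Since $\|\psi\|=1$, (9) and Proposition 5 give
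$$\|F\|_F^2=2\psi^\top L\psi\le4\psi^\top\tilde L\psi+2\gamma\le\lambda(\ln n+2)=:T.$$
Using (1), apply Proposition 2 to $F/\sqrt T$ with guesses $m_{ij}=(\psi_i-\psi_j)^2/T$. When $\psi_i=\psi_j$, use any positive guess. Because $G$ is unweighted, $\mathcal T$ is exactly the support of $F$. On $\mathcal G$ the weights vanish outside $\mathcal T$. We estimate the linear form
$$\phi^\top Lx=\tfrac12\sum_{\mathcal T}(\phi_i-\phi_j)(x_i-x_j)\qquad\text{by}\qquad\tfrac12\sum_{i,j}\omega_{ij}(\phi_i-\phi_j)(x_i-x_j).$$
We have $(\phi_i-\phi_j)^2\le2(\psi_i-\psi_j)^2(\phi_i+\phi_j)$. So for fixed $x$, Proposition 2 bounds the expected squared error on $\mathcal G$ by
$$\frac{CT}K\sum_{\{i,j\}\in E}(\phi_i+\phi_j)(x_i-x_j)^2.\tag{12}$$

*All rows.* Use the same block for every $\lambda$ and every column $\phi$. Scaling the estimates by $\lambda^{-1/2}$ gives a matrix $Y$. For each $\lambda$, the factor $\phi_i+\phi_j$ sums to 2 over the columns of $\Phi_\lambda$. Summing (12), which needs no independence between rows, and using (11), we obtain
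$$\mathbb E\big[\mathbf 1_{\mathcal G^*}\|(Y-\Psi L)x\|^2\big]\le\frac{C|\Gamma|\log n}K\,x^\top Lx\le\frac{C\log^2n}K\,x^\top Px.$$
Here $\mathcal G^*$ is the intersection of the events $\mathcal G$ over all rows, and it holds w.h.p. Different blocks give independent copies of $Y$. Proposition 4, (11) and the choice of $K$ now yield (10).

*Removing $\gamma$.* After the last step, delete from $L'$ all edges of weight at most $\gamma n$, and call the result $L''$. Then $\|L''-L'\|\le\gamma n^2$.

If $S$ is a component of $G$, then (10) gives $\mathbf 1_S^\top L'\mathbf 1_S\le\gamma n$. So every edge between components is deleted, and $L''$ annihilates $\ker L$.

For $x\perp\ker L$ we have $\|x\|^2\le n^2x^\top Lx$. To see this, in each component follow a path from an entry of largest magnitude to an entry of opposite sign. Therefore
$$|x^\top(L''-L)x|\le(\eta+2\gamma n^4)\,x^\top Lx\le3\eta\,x^\top Lx.$$
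Finally, every weighted graph has an $(\varepsilon/2)$-spectral approximation with $O(n/\varepsilon^2)$ edges, computable in polynomial time (Batson et al., 2012). Applying this to $L''$ completes the proof. □

### A.10 Proof of Theorem 2

**Theorem 2.** *Let $G$ have real edge weights in $[1,w_{\max}]$, where $w_{\max}=n^{O(1)}$ is known. With i.i.d. features in $\{-1,0,1\}^d$, for some $d=\tilde O(\varepsilon^{-3})$, an $\varepsilon$-cut reconstruction of $G$ can be computed w.h.p. from $(X,AX)$ in polynomial time.*

We use the following theorem of Räcke et al. (2014), which builds on Räcke (2002). Given a connected graph with polynomially bounded weights, one can compute w.h.p. in polynomial time a tree of depth $O(\log n)$ whose leaves are the nodes and which has this property. Give each tree edge the weight of the graph cut that it induces. Then every node set can be separated from its complement in the tree at a cost of at most $q=O(\log^4n)$ times its cut weight in the graph.

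*Proof.* Follow the proof of Theorem 1, starting from $\gamma=nw_{\max}$ and requiring (9) and (10) only for $x\in\{0,1\}^n$. Since $\eta\le1/20$, the passage from (10) to (9) leaves enough slack to round the weights of $\tilde L$ to multiples of $n^{-C}$.

*Test vectors.* Add to the graph of $\tilde L$ a ground node joined to every node with weight $\gamma$. Its cut function on subsets of $V$ is $c(S)=\mathbf 1_S^\top(\tilde L+\gamma I)\mathbf 1_S$. Build the tree for this graph. Each tree edge defines a set $U\subseteq V$, namely its side without the ground node. All singletons occur, and any two nodes are separated by at most $h=O(\log n)$ of these sets.

Let $\Psi$ have rows $\mathbf 1_U^\top/\sqrt{c(U)}$. Then
$$x^\top Px=\min\Big\{\sum_Uc(U)z_U^2:\ x=\sum_Uz_U\mathbf 1_U\Big\}.$$
Given $S$, label the tree nodes by 0 and 1 according to a cheapest separation of $S$ from the other leaves. Let $z_U\in\{0,\pm1\}$ be the differences across tree edges. This gives $\mathbf 1_S^\top P\mathbf 1_S\le q\,c(S)$.

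In the other direction, if $x=\sum z_U\mathbf 1_U$, then Cauchy–Schwarz on each edge and (9) give
$$x^\top Lx\le h\sum_Uz_U^2\,\mathbf 1_U^\top L\mathbf 1_U\le2h\sum_Uc(U)z_U^2.$$
Thus $L\preceq2hP$.

*One row.* Take $s=1$ and $\delta=K^{-1/2}$, so that $B=O(K^{3/2})$. The flow $F_{ij}=A_{ij}(\mathbf 1_U(i)-\mathbf 1_U(j))$ has rows of constant sign, and $\sum|F_{ij}|\le T:=4c(U)$.

The masses are now unknown, so we try all scales. For $0\le k\le\lceil\log_2w_{\max}\rceil$, apply Proposition 2 to $F/T$ with all guesses equal to $2^k/T$. This gives weights $\omega^k_{ij}$ and, after rescaling, certified values $\tilde F^k_{ij}$. The set $\mathcal T_k$ consists of the pairs with $2^{k-2}\le|F_{ij}|\le2^{k+2}$. Put
$$\chi_k(t)=t\max\big(0,\,1-\big|\log_2|t|-k\big|\big),\qquad \hat F_{ij}=\sum_k\omega^k_{ij}\chi_k(\tilde F^k_{ij}),$$
with $\chi_k(0)=0$. Each $\chi_k$ is 3-Lipschitz, and $\sum_k\chi_k(F_{ij})=F_{ij}$.

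Outside $\mathcal T_k$ we have $\chi_k(F_{ij})=0$. On $\mathcal G$, item 2 of Proposition 1 shows that $\omega^k_{ij}\chi_k(\tilde F^k_{ij})$ also vanishes there. Hence scale $k$ contributes to $\sum(\hat F_{ij}-F_{ij})(x_i-x_j)$ an error of magnitude at most
$$\Big|\sum_{\mathcal T_k}(\omega^k_{ij}-1)\chi_k(F_{ij})(x_i-x_j)\Big|+6\delta\sum_{\mathcal T_k}\omega^k_{ij}|F_{ij}||x_i-x_j|.$$
Apply Proposition 2 to the first sum. In the second, write $\omega^k=1+(\omega^k-1)$ and use Cauchy–Schwarz and Proposition 2. The second moment on $\mathcal G$ is at most $(CT/K)\sum_{\mathcal T_k}|F_{ij}|(x_i-x_j)^2$.

There are $O(\log n)$ scales, and each pair lies in at most five sets $\mathcal T_k$. So $\frac12\sum\hat F_{ij}(x_i-x_j)$ estimates $\mathbf 1_U^\top Lx$ with expected squared error on $\mathcal G$ at most
$$\frac{C\,c(U)\log n}K\sum_{i\in U,\ j\notin U}A_{ij}(x_i-x_j)^2.$$

*All rows.* Divide by $c(U)$ and sum over $U$. Each edge is counted at most $h$ times, so the total is at most $(Ch\log n/K)\,x^\top Lx\le(C\log^3n/K)\,x^\top Px$. Proposition 4 gives
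$$|\mathbf 1_S^\top(L'-L)\mathbf 1_S|\le CK^{-1/2}q\log^2n\cdot c(S)\quad\text{for all }S.$$
With $K=C\eta^{-2}q^2\log^4n$, this is (10) for cuts, and $d=\tilde O(\varepsilon^{-3})$.

As before, the final deletion of light edges removes all edges between components of $G$. It changes each cut by at most $\gamma n^3\le\eta$. Every nonzero cut of $G$ has weight at least 1, so the relative error is at most $3\eta$. □

### A.11 Proof of Proposition 6

The next bound is due to Andoni et al. (2016). We include a short proof of the spectral case.

**Proposition 6.** *Let $\varepsilon\le1/20$. Any encoding from which an $\varepsilon$-spectral reconstruction of every unweighted graph can be found with probability $1/2$ has $\Omega(n/\varepsilon^2)$ bits. In particular, embeddings with $O(\log n)$ bits per coordinate need dimension $\Omega(\varepsilon^{-2}/\log n)$, however they are computed.*

*Proof.* Let $k=\lfloor\varepsilon^{-2}/200\rfloor\ge2$. Take a disjoint union of $\lfloor n/k\rfloor$ uniformly random graphs on $k$ nodes each. It covers $n'\ge n/2$ nodes and is described by $m\ge n'k/4$ fair bits.

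A reconstruction satisfies $\|\hat L-L\|\le\varepsilon k$, and $\hat L-L$ has rank at most $n'$. So $\|\hat L-L\|_F^2\le n'k/200$, and rounding the entries of $\hat L$ recovers all but $m/25$ of the bits. A Hamming ball of this radius has at most $2^{m/4}$ points. After fixing the randomness of the scheme, at least $2^{3m/4-1}$ distinct encodings are needed. □

### A.12 Proof of Corollary 1

**Corollary 1.** *W.h.p., the embeddings of Theorem 1 determine the connected components exactly. They also determine, simultaneously and within a factor $1\pm O(\varepsilon)$:*

- *for community detection, the conductance of every node set and every eigenvalue of the normalized Laplacian;*
- *for link prediction, the effective resistance between every two nodes of a component.*

*Proof.* The matrices $L$ and $\hat L$ have the same kernel. Cuts and degrees are values of the quadratic form, which handles conductance. The eigenvalues are min–max values of $x^\top Lx/\sum_i\deg(i)x_i^2$ on the non-isolated nodes. Inverting on the common range gives $(1+\varepsilon)^{-1}L^+\preceq\hat L^+\preceq(1-\varepsilon)^{-1}L^+$, which handles resistances. □

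## B Discussion

### B.1 Exact Reconstructability

The GRNN paper recovers edges by thresholding inner products, and it claims that suitable aggregation weights give dimension $O(\log n)$ for all degrees. That claim cannot hold, since most graphs need dimension at least $n/15$ for such a decoder (Reiterman et al., 1989). The proof of its Theorem 3 omits the aggregation weights from the signal term.

Theorem 1 keeps the single layer, the random features and the independence from degrees. It changes the target to the Laplacian form and allows a global decoder.

### B.2 Graph Sketching

Ahn et al. (2012) introduced the cancellation of internal edges in sums of node sketches. Kapralov et al. (2014) sketch electrical flows to obtain spectral sparsifiers. We borrow their refinement along the chain $L+\gamma I$, which goes back to Li et al. (2013). Their sketches subsample each pair of nodes separately, which a message depending only on its sender cannot do. Propositions 2, 3 and 5 replace that step.

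Our features combine CountSketch (Charikar et al., 2002) with geometric subsampling (Indyk & Woodruff, 2005). Unbiased weights with data-dependent thresholds appear in priority sampling (Duffield et al., 2007). Swartworth & Woodruff (2024) study sampling from tensor-structured sketches. The entropy calculation in Proposition 5 is of a standard kind, and Schild et al. (2018) use a related one to localize electrical flows.

Theorem 2 is stated for cuts because weighted spectral sparsification is hard for linear sketches. Extending Chen et al. (2022), Chen et al. (2026) show that it needs $\Omega(n^{6/5})$ measurements, whereas our layer makes $nd$.

### B.3 Matrix–Vector Queries

Sun et al. (2019) study graph problems under matrix–vector queries, and obtain sparsifiers when the incidence matrix can be queried. With the adjacency matrix, Auza & Lee (2021) find a spanning forest adaptively. The closest earlier result is the matrix-dictionary recovery of Jambulapati et al. (2023), which approximates a Laplacian from $\mathrm{poly}(\varepsilon^{-1}\log n)$ adaptive products. For unweighted graphs, Theorem 1 removes all adaptivity and has dependence $\varepsilon^{-2}$. We know of no earlier non-adaptive polylogarithmic bound, even for constant $\varepsilon$.

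### B.4 Limitations

The reconstructed graph need not be a subgraph of $G$. The logarithmic factors are large, and the decoder solves semidefinite programs. We do not know whether $\varepsilon^{-3}$ in Theorem 2 can be reduced to $\varepsilon^{-2}$.
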